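# Tracial states whose free convolution powers have monic orthogonal polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean convolution powers of a state with monic orthogonal polynomials again have such polynomials. For free convolution powers, or equivalently along the Belinschi–Nica evolution, the same is known for free Meixner states and for free products of one-variable states. We construct a further family of tracial states with this property, the warped products. It contains the joint distributions of $a$ and $(1+\lambda a)^{1/2}y(1+\lambda a)^{1/2}$, where $y$ is a standardized free Meixner variable free from $a$, and $a$ is any standardized variable with finite moments and $1+\lambda a\ge0$. We then prove that in two variables, free products, free Meixner states and warped products are the only tracial states with zero means and identity covariance which have the property. In any number of variables, such a state with vanishing mixed third moments is a free product.

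*Mathematics Subject Classification.* Primary 46L54; Secondary 46L53, 42C05.

## 1. Introduction

Every probability measure on the line with finite moments has monic orthogonal polynomials. In several non-commuting variables this is an exceptional property. One can always make a monomial orthogonal to the polynomials of lower degree, but the resulting polynomials of equal degree need not be orthogonal to each other. If they are, the state is said to have a *monic orthogonal polynomial system*, or MOPS. Such states were described by Anshelevich in [Ans08a].

In [Ans09], Anshelevich showed that every Boolean convolution power $\varphi^{\uplus t}$ of a state with a MOPS has a MOPS. He also showed that the free Meixner states of [Ans07] are preserved by the Belinschi–Nica transformations [BN09]
$$\mathbb B_t[\varphi]=\big(\varphi^{\boxplus(1+t)}\big)^{\uplus 1/(1+t)}.$$
By the first result, $\mathbb B_t[\varphi]$ has a MOPS exactly when $\varphi^{\boxplus(1+t)}$ does. So to find out how far these results extend, one should ask which states keep their monic orthogonal polynomials under *free* convolution powers. Besides the free Meixner states, the evident examples are the free products of one-variable states [BC04, Ans10].

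We study this question for tracial states with zero means and identity covariance. Our first result is a new family of examples, the *warped products*. The basic ones are the distributions of
$$a,\qquad b=(1+\lambda a)^{1/2}\,y\,(1+\lambda a)^{1/2},$$
where $a$ and $y$ are free and $y$ has a free Meixner distribution. Apart from the normalization and $1+\lambda a\ge0$, the distribution of $a$ is arbitrary. In general these states are not linear images of free products or of free Meixner states. Their orthogonal polynomials are explicit, and are a non-commutative analog of Koornwinder's polynomials in two variables [Koo75].

Our second result is that in two variables there are no further examples. If $\varphi^{\boxplus t}$ has a MOPS for infinitely many $t\geq 1$, then the mixed third moments $\varphi[a^2b]$ and $\varphi[ab^2]$ decide its form.

(a) If both vanish, $a$ and $b$ are free.

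(b) If exactly one vanishes, $\varphi$ is a warped product.

(c) If neither vanishes, $\varphi$ is a free Meixner state, and is determined by its third moments.

We prove (a) in any number of variables. We do not classify non-tracial states, or states in three or more variables with non-zero mixed third moments.

Two earlier rigidity results are closest to ours. Anshelevich and Młotkowski [AM12] proved that in one variable, the Jacobi parameters of $\mu^{\boxplus t}$ are polynomial in $t$ only for free Meixner $\mu$. Anshelevich [Ans08b] proved that a tracial free Meixner state whose difference equation has no quadratic term is a rotation of a free product. We assume nothing about the dependence on $t$ or about generating functions, and in one variable our hypothesis is empty. As in [AM12], we compare two convolution semigroups at the first moment where they differ. Here the difference is a function on cyclic words, and most of the work consists in showing that its support is empty.

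Section 2 fixes the notation, and Section 3 constructs the warped products. Section 4 develops the comparison method and proves (a). Section 5 completes the classification in two variables. An estimate on recursion coefficients, based on an idea of Młotkowski [Mło09], is proved in the appendix.

## 2. Preliminaries

### 2.1. Words and traces

We call the self-adjoint variables *letters* and the monomials *words*. The adjoint $u^*$ of a word is its reverse. A word is *constant* if it is a power of one letter, and a *run* is a maximal constant subword. Let $H_n$ be the Hilbert space with the words of length $n$ as an orthonormal basis.

By a *trace* we mean a unital, $*$-compatible, tracial linear functional on polynomials, with zero means and identity covariance. It need not be positive. Its free cumulant functional $R$ is invariant under rotations of words, and $R[u^*]=\overline{R[u]}$. Let $\varphi_t=\varphi^{\boxplus t}$ be the functional with free cumulants $tR$. If $\varphi$ is a state, so is $\varphi_t$ for $t\ge1$ [NS06, Lecture 14].

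### 2.2. Orthogonal polynomials

As $t\to\infty$, the variables $x/\sqrt t$ converge under $\varphi_t$ to a free semicircular system. So $\varphi_t$ is positive definite up to any fixed degree once $t$ is large. Let $P(u)$ be the word $u$ minus its projection onto the polynomials of lower degree, and extend $P$ linearly. Its coefficients are rational in $t$, and $P(u)^*=P(u^*)$ by traciality. We write
$$W_u=\varphi_t[P(u)^*P(u)]\sim t^{|u|}.$$
All limits and estimates refer to $t\to\infty$.

**Definition 1.** A trace is *stable* if $\varphi_t[P(v)^*P(u)]=0$ identically in $t$ for all $u\ne v$.

By rationality, a tracial state is stable whenever $\varphi_t$ has a MOPS for infinitely many $t$.

### 2.3. Recursion relations

For letters $x,y$ there are recursions
$$xP(u)=P(xu)+P(S_xu)+P(L_xu),\qquad P(u)y=P(uy)+P(T_yu)+P(L'_yu), \tag{1}$$
where $S_x,T_y$ preserve length and $L_x,L'_y$ lower it by one. If $\varphi$ is stable, a word $v$ can occur in $L_xu$ only if $xv=u$, and in $L'_yu$ only if $vy=u$. Comparing the components of degree $|u|$ in $(xP(u))y=x(P(u)y)$ then gives
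$$\langle v,[S_x,T_y]u\rangle=0\quad\text{unless } xu=vy \text{ or } uy=xv. \tag{2}$$

There is a unique linear map $m$, defined on words of length at least two and lowering length by one, such that
$$S_xu=\sum_{u=u'u'',\ |u'|\geq 1}m(xu')\,u''.$$
Write $P(u)=u-\Lambda u+\cdots$ with $\Lambda u\in H_{|u|-1}$. By (1), $\Lambda(xu)=x\Lambda u+S_xu$ and $\Lambda(uy)=(\Lambda u)y+T_yu$. Hence
$$\Lambda u=\sum_{u=u'su'',\ |s|\ge2}u'\,m(s)\,u'',\qquad T_yu=\sum_{u=u'u'',\ |u''|\geq 1}u'\,m(u''y). \tag{3}$$
Also $m(s^*)=m(s)^*$, and $m(xy)=\sum_zR[zxy]\,z$ does not depend on $t$.

**Lemma 1.** *For every trace, $m(s)=O(t^{2-|s|})$.*

The proof is in the appendix. In particular, $S_x$ and $T_y$ converge to the operators
$$\bar S_x(zu)=m(xz)u,\qquad \bar T_y(uz)=u\,m(zy).$$

### 2.4. Free products

Free convolution powers of a free product of one-variable functionals are free products. Their polynomial $P(u)$ is the product of one-variable orthogonal polynomials, one for each run of $u$ [BC04, Ans10]. So free products are stable, $m$ vanishes on non-constant words, and $S_x,T_y$ are diagonal. If $u$ begins with exactly $k$ letters $x$, the eigenvalue of $S_x$ on $u$ is the diagonal Jacobi parameter of $x$ with index $k$. It is zero for $k=0$.

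### 2.5. Free Meixner states

Let $\varphi$ be a stable tracial state in two variables $a,b$. Put
$$\alpha=R[aaa],\quad \kappa=R[aab],\quad \lambda=R[abb],\quad \beta=R[bbb],\quad C=\alpha\lambda+\beta\kappa-\kappa^2-\lambda^2 .$$
The orthogonality of $P(aa)$ and $P(bb)$ gives $\varphi_t[aabb]=t^2+t(\alpha\lambda+\beta\kappa)$. So $W_{ab}=t(t+C)$, and $C\ge-1$.

Let $\omega$ be the free Meixner state with the same third moments and constant parameter $C$ [Ans07, Ans09]. The recursion for $\omega_t$ is
$$S_x=\bar S_x,\qquad L_xx=t,\qquad L_x(xu)=(t+C)u\quad(|u|\geq1).$$
On $H_1$, the commutator $[\bar S_a,\bar S_b]$ has off-diagonal entries $C$ and $-C$. This makes the left and right recursions commute, so $\omega$ is tracial; see [Ans07, Section 4]. Thus $\omega$ is stable, its $P(u)$ have coefficients polynomial in $t$, and
$$W_u=t(t+C)^{|u|-1},\qquad m(s)=0\ \text{ for } |s|\ge3. \tag{4}$$

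## 3. Warped products

### 3.1. Definition and convolution powers

For real $\beta,c$, let $\nu_t$ be the functional on $\mathbb C[y]$ whose monic orthogonal polynomials satisfy
$$Q_1=y,\qquad yQ_1=Q_2+\beta Q_1+t,\qquad yQ_k=Q_{k+1}+\beta Q_k+(t+c)Q_{k-1}\quad(k\ge2).$$
These form the free Meixner convolution semigroup [AM12].

**Definition 2.** Let $\mu$ be a trace on $\mathbb C[a]$, let $\lambda,\beta,c$ be real, and put $h=1+\lambda a$. The *warped product* with these parameters is
$$\psi[F(a,b)]=(\mu*\nu_1)[F(a,hy)].$$

Since $\mu*\nu_1$ is tracial and $h$ commutes with $a$, using $yh$ in place of $hy$ gives the same functional. It follows that $\psi$ is a trace. Its third moments include $\psi[aab]=0$, $\psi[abb]=\lambda$ and $\psi[bbb]=\beta$. If $\mu$ is a measure supported in $\{h\ge0\}$ and $c\ge-1$, then $\psi$ is a state, the distribution of $(a,h^{1/2}yh^{1/2})$.

The next result is close to the compatibility of $\mathbb B_t$ with free multiplicative convolution found in [BN09].

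**Proposition 2.** *With $h_t=1+\lambda a/t$, we have $\psi_t[F(a,b)]=(\mu_t*\nu_t)[F(a,h_ty)]$.*

*Proof.* Enlarge $\mu*\nu_1$ to a functional $\Phi$ by adjoining a free idempotent $p$ with $\Phi[p]=1/t$. By [NS06, Theorem 14.10], $\psi_t$ is the distribution of $(tpap,\,tphyp)$ under $t\Phi$ in the corner with unit $p$. For $f_i\in\mathbb C[a]$ put $g_i=pf_i(tpap)ph$. By [NS06, Theorem 14.4],
$$\psi_t[bf_1\cdots bf_n]=t^{n+1}\Phi[yg_1\cdots yg_n]=t^{n+1}\sum_{\pi\in NC(n)}R_\pi[y]\prod_{V\in K(\pi)}\Phi\Big[\prod_{i\in V}g_i\Big],$$
where $K(\pi)$ is the Kreweras complement. Since $php=h_t(tpap)$ in the corner, the factor corresponding to $V$ equals $t^{-1}\mu_t[\prod_{i\in V}f_ih_t]$. As $K(\pi)$ has $n+1-|\pi|$ classes, the total power of $t$ is $t^{|\pi|}$. The sum is therefore $(\mu_t*\nu_t)[yf_1h_t\cdots yf_nh_t]$. ∎

### 3.2. The orthogonal polynomials

In this subsection $h$ stands for $h_t$. Consider three Hermitian forms on $\mathbb C[a]$:
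$$\langle g,f\rangle_0=\mu_t[\bar gf],\qquad \langle g,f\rangle_1=\mu_t[h\bar gf],\qquad \langle g,f\rangle_2=t\mu_t[h^2\bar gf]+c\,\mu_t[h\bar g]\,\mu_t[hf].$$
Denote their monic orthogonal polynomials by $p_k,q_k,r_k$, respectively. For $f_i\in\mathbb C[a]$, define $\Psi(f_0)=f_0$, $\Psi(f_0,f_1)=f_0bf_1$, and for $n\ge2$
$$\Psi(f_0,\dots,f_n)=f_0b\,\Psi(f_1,\dots,f_n)-\mu_t[hf_1]\Big(\beta\Psi(f_0,f_2,\dots,f_n)+f_0\Psi(\hat f_2,f_3,\dots,f_n)\Big). \tag{5}$$
Here $\hat f_2=thf_2$ if $n=2$, and $\hat f_2=thf_2+c\mu_t[hf_2]$ if $n\ge3$. By induction, $\Psi(f_0,\dots,f_n)$ equals $f_0bf_1\cdots bf_n$ plus terms of lower degree.

**Theorem 3.** *Every warped product $\psi$ is stable, with $P(a^k)=p_k$ and*
$$P(a^{k_0}ba^{k_1}\cdots ba^{k_n})=\Psi(q_{k_0},r_{k_1},\dots,r_{k_{n-1}},q_{k_n})\qquad(n\geq1). \tag{6}$$
*It is a state if and only if the three forms are non-negative at $t=1$. In that case $\psi_t$ has a MOPS for every $t\ge1$.*

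*Proof.* Put $\Phi=\mu_t*\nu_t$. Define a multilinear map $Y(g_1,\dots,g_{n-1})$ on $\mathbb C[a]$ as follows. If each $g_i$ is either $1$ or centered, take $yg_1y\cdots g_{n-1}y$ and replace each maximal power $y^k$ by $Q_k(y)$. The recursion for $Q_k$ gives
$$yg_1Y(g_2,\dots)=Y(g_1,g_2,\dots)+\mu_t[g_1]\Big(\beta Y(g_2,\dots)+(tg_2+c\mu_t[g_2])\,Y(g_3,\dots)\Big),$$
with the last summand in the parentheses replaced by $t$ when $n=2$.

Compare this with (5), and write $Y_f=Y(hf_1,\dots,hf_{n-1})$. For $n\ge1$, the substitution $b=hy$ sends $\Psi(f_0,\dots,f_n)$ to $f_0hY_ff_n$. Since $hF(a,yh)=F(a,hy)h$ for all $F$, the substitution $b=yh$ sends it to $f_0Y_fhf_n$. Hence, for $n,n'\geq1$,
$$\psi_t[\Psi(g_0,\dots,g_{n'})^*\Psi(f_0,\dots,f_n)]=\Phi[\bar g_{n'}hY_g^*\,\bar g_0f_0h\,Y_ff_n].$$
Each $Y$ is a combination of alternating products of centered elements, beginning and ending in $\mathbb C[y]$. By freeness, the last expression equals
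$$\delta_{nn'}\;t\,\langle g_0,f_0\rangle_1\prod_{0<i<n}\langle g_i,f_i\rangle_2\;\langle g_n,f_n\rangle_1. \tag{7}$$
For the same reason, $\Psi(f_0,\dots,f_n)$ is orthogonal to $\mathbb C[a]$ when $n\ge1$.

Since $\langle1,1\rangle_1=1$, the three forms are positive multiples of restrictions of the form of $\psi_t$. So their monic orthogonal polynomials exist for large $t$ in each degree, and also whenever $\psi_t$ is positive. All the assertions now follow from (7). ∎

**Example 1.** Let $\mu$ be a measure with infinite support contained in $\{1+\lambda a\ge0\}$, and let $c>-1$. Then $\psi$ is a faithful tracial state.

If $\lambda\notin\{0,\mu[a^3]\}$, then $\bar S_a$ and $\bar S_b$ do not commute, so $\psi$ is not a linear image of a free product. If the diagonal Jacobi parameters of $\mu$ of positive index are not all equal, then $m(a^k)\ne0$ at $t=1$ for some $k\ge3$. The vanishing of $m$ on all words of length at least three holds for free Meixner states, and is preserved by linear changes of variables. So $\psi$ is not a linear image of a free Meixner state either.

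Both conditions hold if $\lambda=1$ and $1+a$ has the standard exponential distribution. For semicircular $y$ and $t=1$, the $p_k,q_k,r_k$ are then the monic Laguerre polynomials in $1+a$ with parameters $0,1,2$.

**Lemma 4.** *For a warped product the following hold.*

(a) *No monomial of $P(u)$ contains more letters $b$ than $u$ does.*

(b) *If $|s|\ge3$, then $m(s)=0$ unless $s$ has one of the forms $a^k$, $ba^k$, $a^kb$, $ba^kb$. In these cases $m(s)$ is a real multiple of $s$ with one $a$ deleted.*

(c) *$W_{b^k}=t(t+\lambda^2+c)^{k-1}$.*

(d) *The polynomials $p_k,q_k,r_k$ involve the moments of $\mu$ only up to orders $2k-1$, $2k$, $2k+1$, respectively. Their norms involve one more moment.*

*Proof.* Parts (a), (c) and (d) are read off from (5), (7) and the three forms.

By (5) and (6), $\Lambda u$ has one term for each occurrence of $bb$, in which $bb$ is replaced by $\lambda a+\beta b$. It also has one term for each run of $a$'s, in which that run is shortened by one. The coefficient depends only on the length of the run and on the number of adjacent $b$'s. By (3),
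$$m(xuy)=\Lambda(xuy)-x\Lambda(uy)-\Lambda(xu)y+x(\Lambda u)y.$$
For $u$ non-empty the terms of the first kind cancel. The terms coming from a run cancel unless the run and its adjacent $b$'s make up all of $xuy$. This proves (b). ∎

## 4. Comparison of stable traces

### 4.1. The first difference

Let $\varphi$ and $\psi$ be stable traces which agree up to order $2N-1$, where $N\ge2$. The symbols $P,W,m,S,T,\Lambda$ refer to $\psi$, and carry a tilde when they refer to $\varphi$. Put $\Delta=R_\varphi-R_\psi$. Then $\varphi_t-\psi_t=t\Delta$ on words of lengths $2N$ and $2N+1$, and $\tilde P=P$ up to degree $N$.

By stability, $\Delta[v^*u]=0$ for distinct $u,v$ of length $N$. So if $\Delta$ is non-zero on a word of length $2N$, then every rotation of this word is a palindrome, and the word is constant. For $|v|=N$ put $E_v=\Delta[v^*v]$, so that $\tilde W_v=W_v+tE_v$. Let $E$ be the corresponding diagonal operator on $H_N$, and abbreviate $E_{x^N}$ to $E_x$.

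Let $\delta$ be the restriction of $\Delta$ to words of length $2N+1$. For $|w|=N+1$ and $|v|=N$, put
$$D_t(w,v)=t^{-1}\varphi_t[P(v)^*P(w)]=\delta[v^*w]-\Delta[v^*\Lambda w]-\Delta[(\Lambda v)^*w], \tag{8}$$
and let $D(w,v)$ be its limit. We call $Dw=\sum_vD(w,v)v$ the *row* $w$ of $D$, and refer to the $v$ as *columns*. If $E=0$, then $D_t(w,v)=\delta[v^*w]$.

Expand $P(w)$ in the orthogonal polynomials of $\varphi_t$. We get $\tilde P(w)+\sum_v tD_t(w,v)\tilde W_v^{-1}P(v)$, plus a multiple of $P(x^{N-1})$ if $w=x^{N+1}$. Comparing the terms of degree $N$ gives
$$\tilde m(w)-m(w)=\sum_v\frac{tD_t(w,v)}{\tilde W_v}\,v=t^{1-N}Dw+O(t^{-N}). \tag{9}$$
Taking inner products gives, for $w\ne w'$,
$$t^{-1}(\varphi_t-\psi_t)[P(w')^*P(w)]=\sum_v\frac{t\,\overline{D_t(w',v)}\,D_t(w,v)}{\tilde W_v}. \tag{10}$$

**Lemma 5.** *On $H_N$, define $D^L_xu=D(xu)$ and $D^R_yu=D(uy)$.*

(a) *The operators $D^L_x+E\bar S_x$ and $D^R_y+E\bar T_y$ are self-adjoint, and $D(w^*,v^*)=\overline{D(w,v)}$.*

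(b) *$\big\langle v,\big([\bar S_x,D^R_y]+[D^L_x,\bar T_y]\big)u\big\rangle=0$ unless $xu=vy$ or $uy=xv$.*

*Proof.* The matrices $\tilde W\tilde S_x$ and $WS_x$ are self-adjoint. By (9), their difference divided by $t$ tends to $D^L_x+E\bar S_x$. The argument on the right is the same, and the last identity in (a) follows from (8). For (b), subtract the equations (2) for the two traces, multiply by $t^{N-1}$, and pass to the limit. ∎

### 4.2. Cyclic words

In this subsection we assume:

**(H)** Either $E=0$, or $\psi$ is a warped product and $E_a=0$.

Words in the support of $\delta$ are read cyclically. Let $\Sigma$ be the set of non-constant words in this support, with the rotations of $ab^{2N}$ left out if $E\ne0$. It is closed under rotation and reversal.

Let $U$ be a cyclic word of length $2N+2$. A *cut* is a pair of opposite gaps between its letters. It presents $U$ as $w'^*w$, with two halves of length $N+1$. The cut is *symmetric* if $w=w'$, and *asymmetric* otherwise. Two adjacent cuts can both be symmetric only if $U$ is constant.

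For an occurrence $s$ of a subword of length at least two, let $U_s$ be the result of replacing it by $m(s)$. Call $s$ *uncut* if it lies in one half. For a gap $i$, let $G(i)=\delta[U_s]$, where $s$ consists of the two letters next to $i$. Finally, call $U$ *admissible* if $E=0$ or $U$ contains at least three $a$'s.

**Lemma 6.** *Let $U$ be admissible.*

(a) *The sum $G(i)+G(i+N+1)$ has the same value for all asymmetric cuts.*

(b) *For each asymmetric cut,*
$$\sum_{s\text{ uncut},\ |s|\ge3}\delta[U_s]=-\sum_v\frac{t\,\overline{D_t(w',v)}\,D_t(w,v)}{\tilde W_v}=-t^{1-N}\langle Dw',Dw\rangle+O(t^{-N}). \tag{11}$$

*Proof.* Cumulants of order $2N$ do not contribute to the left side of (10). This is clear if $E=0$. Otherwise $U$ has fewer than $2N$ letters $b$, and Lemma 4(a) applies. So by (3), the left side of (10) equals $\Delta[U]-\sum_{s\text{ uncut}}\delta[U_s]$.

In the limit, Lemma 1 shows that $\Delta[U]$ is the sum of $G$ over all gaps except the two in the cut. This proves (a). Subtracting the limit from (10) gives (b). ∎

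We call $\delta$ *sparse* if two words of its support which agree in $N$ consecutive positions are equal. In that case no non-constant word of the support contains $x^{N+1}$. Let $\Omega_k$ be the set of subwords of length $k$ of the words in the support.

**Lemma 7.** *If $|\Omega_{N+1}|\le|\Omega_N|$, then $\delta$ is sparse. This holds if $E=0$ and the rows of $D$ are mutually orthogonal.*

*Proof.* Each word of $\Omega_N$ has a continuation to the right in $\Omega_{N+1}$. The inequality makes the continuation unique, and iterating gives sparsity. Under the second hypothesis, the rows indexed by $\Omega_{N+1}$ are non-zero orthogonal vectors in the span of $\Omega_N$. ∎

By (11), the rows are orthogonal once the left side of (11) is known to vanish. The next lemma controls that side.

**Lemma 8.** *Let $\psi$ be a warped product, or a free product with $a$ any one of its letters. Let $2\le n\le N-1$, and suppose that $m$ vanishes on the words containing $a$ of lengths $3,\dots,n$. Define $m_1,m_2$ by*
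$$t^{n-1}m(a^{n+1})\to m_1a^n,\qquad t^{n-1}m(ba^n)\to m_2\,ba^{n-1},$$
*with $m_2=0$ for a free product. If $m_1\ne0$, no word of $\Sigma$ contains $a^n$. If $m_2\ne0$, no word of $\Sigma$ contains $a^{n-1}$.*

*Proof.* Choose $r\in\Sigma$ with a run $a^p$ of the greatest possible length, and assume $p\ge n-1$. Lengthen this run to $a^q$, $q=p+1$, to get an admissible word $U$. It has only one such run, so a symmetric cut must pass through the middle of the run.

By the maximality of $p$, only the subwords $s$ for which $m$ shortens this run contribute to (11). For them $U_s$ is a multiple of $r$. Multiply (11) by $t^{n-1}$ and use Lemma 1. We get
$$km_1+lm_2=0$$
for every asymmetric cut. Here $k$ counts the uncut occurrences of $a^{n+1}$ in the run, and $l$ counts those of $ba^n$ and $a^nb$ at its ends.

Suppose $q>n$. The cut just before the run and the cut after its first letter are both asymmetric. If $N+1\le q\le N+n+1$, one of them has $l=0<k$. Otherwise both have $l=1$, and their values of $k$ differ by one. In either case $m_1=0$.

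So $km_1=0$ for every cut, whether $q>n$ or $q=n$. The occurrence of $ba^n$ is left uncut by $N+1-n\ge2$ cuts, one of which is asymmetric. Hence $m_2=0$. ∎

### 4.3. Vanishing mixed third moments

We need one fact about a single variable. It is a form of the relation between $\mathbb B_t$ and free Brownian motion in [BN09].

**Lemma 9.** *Let $\mu$ be a trace on $\mathbb C[x]$. Either $m(x^k)=0$ for all $k\ge3$, in which case we put $n_x=\infty$, or there is $n=n_x\ge2$ such that:*

(a) *$m(x^k)=0$ for $3\le k\le n$, and $t^{n-1}m(x^{n+1})$ has a non-zero limit;*

(b) *$\mu$ agrees up to order $2n$ with a trace for which $n_x=\infty$.*

*Proof.* Define $\rho[x^k]=R[x^{k+2}]$, with mean $\alpha=R[x^3]$ and formal Cauchy transform $G_\rho$. By the moment–cumulant relation, the Cauchy transform of $\mu_t$ is $1/(z-tg)$, where $g$ is the unique solution of $g=G_\rho(z-tg)$. If $\rho$ is symmetric about $\alpha$, uniqueness gives $g(2\alpha-z)=-g(z)$. Then all diagonal Jacobi parameters of $\mu_t$ of positive index equal $\alpha$, so $n_x=\infty$.

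Otherwise, let $2n-1$ be the order of the first non-zero odd central moment of $\rho$. Symmetrizing $\rho$ about $\alpha$ changes $\mu$ first in order $2n+1$. This gives (b), and (9) gives (a). ∎

**Theorem 10.** *Let $\varphi$ be a stable trace in any number of variables, such that $\varphi[xyz]=0$ unless $x=y=z$. Then the variables are free.*

*Proof.* Let $\psi$ be the free product of the marginals, and suppose $\varphi\ne\psi$. The two traces agree on constant words, so by Section 4.1 they first differ in an odd order $2N+1\ge5$. Thus $E=0$ and $\Sigma\ne\emptyset$.

For each letter with $n_x=N$, replace its marginal in $\psi$ by the trace in Lemma 9(b). This changes $\delta$ only on constant words. Now every letter has $n_x\le N-1$ or $n_x>N$. In the first case, Lemma 8 shows that no word of the support contains $x^{n_x}$. So the left side of (11) always vanishes, and $\delta$ is sparse by Lemma 7.

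*Letters with $R[x^3]\neq0$.* We claim that such a letter has no run of length $p\ge2$ in $\Sigma$. Otherwise take a longest run, in a word $r$, and lengthen it by one. By sparsity $p\le N$. Then $G=R[x^3]\delta[r]$ at the $p$ gaps inside the new run, and $G=0$ elsewhere. The sum in Lemma 6(a) is zero for the cut just before the run. It is non-zero for the $p$ cuts through the run, at most one of which is symmetric. This is a contradiction.

*Choice of a word.* Take $r=zs\in\Sigma$, where $z$ is a letter and $s=s_1\cdots s_{2N}$. Since $r$ is non-constant and has odd length, we may rotate it so that $s_1\ne s_{2N}$.

We may also assume that $s$ does not have the form $s_1s_2s_2s_1s_1s_2\cdots$ of period four. Indeed, if it does, then $N$ is odd and $s_1\ne s_2$, and $s^*$ has the same form with the two letters exchanged. Reversing $r$ if necessary, we have $z\ne s_2$. The rotation of $r$ which starts at $s_2$ then has both required properties.

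Write $s=s'xs''$ with $|s'|=N-1$ and $|s''|=N$, and let $y$ be the first letter of $s''$. Define words $u,v$ of length $2N-1$ by
$$uy=s''s''^*,\qquad v=s'^*s'x.$$
Then $v^*xuy$ is a rotation of $ss^*$. If $uy=xv$, then $s_1=s_{2N}$. If $xu=vy$, then the cyclic word $ss^*$ has two axes of symmetry at distance $N-1$. It then has periods $2N-2$ and $4N$, hence period four. Both possibilities were excluded, so (2) gives
$$\langle v,[\tilde S_x,\tilde T_y]u\rangle=0.$$

*The leading term.* By (9) and Lemma 1, on $H_{2N-1}$ we have
$$\tilde S_x=S_x+t^{1-N}D^L_x\otimes1+O(t^{-N}),\qquad \tilde T_y=T_y+t^{1-N}1\otimes D^R_y+O(t^{-N}).$$
The operator $S_x$ is diagonal, and its eigenvalues on $u$ and $v$ are $O(t^{-N})$, for the following reasons.

- If $R[x^3]\ne0$, neither $u$ nor $v$ begins with $x$.
- If $R[x^3]=0$ and $n_x\le N-1$, each begins with fewer than $n_x$ letters $x$.
- If $R[x^3]=0$ and $n_x>N$, then $S_x=O(t^{-N})$ by Lemma 1.

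The same holds for $T_y$. Taking the coefficient of $t^{2-2N}$, we obtain
$$\big\langle (D^L_x\otimes1)v,\,(1\otimes D^R_y)u\big\rangle=\big\langle v,\,(1\otimes D^R_y)(D^L_x\otimes1)u\big\rangle. \tag{12}$$

By sparsity, $D(xs'')=\delta[r]\,s'^*z$ and $D(zs''^*)=\overline{\delta[r]}\,s'x$. So the right side of (12) is $|\delta[r]|^2$. The two vectors on the left contain the factors $D(xs'^*s_1)$ and $D(s_{2N}s''^*)$. By sparsity, the first vanishes unless $s_1=z$, and the second vanishes unless $s_{2N}=z$. So the left side is zero, a contradiction. ∎

## 5. Classification in two variables

**Theorem 11.** *Let $\varphi$ be a tracial state on $\mathbb C\langle a,b\rangle$ with zero means and identity covariance. Put $\kappa=\varphi[aab]$ and $\lambda=\varphi[abb]$. The following are equivalent.*

(a) *$\varphi^{\boxplus t}$ has a MOPS for infinitely many $t\ge1$.*

(b) *$\varphi^{\boxplus t}$ has a MOPS for all $t\ge1$.*

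(c) *$\mathbb B_t[\varphi]$ has a MOPS for all $t\ge0$.*

(d) *One of the following holds:*

- *$\kappa=\lambda=0$, and $a,b$ are free;*
- *exactly one of $\kappa,\lambda$ is zero, and $\varphi$ is a warped product, possibly with $a$ and $b$ exchanged;*
- *$\kappa\lambda\ne0$, and $\varphi$ is the free Meixner state $\omega$ of Section 2.5.*

Conditions (b) and (c) are equivalent because Boolean powers preserve the existence of a MOPS [Ans09]. Condition (d) implies (b) by Sections 2.4 and 2.5 and Theorem 3, and (b) implies (a). Since (a) implies stability, it remains to prove (d) for a stable state $\varphi$.

By Theorem 10 and symmetry, we may assume $\lambda\ne0$. If $\kappa\ne0$, put $\psi=\omega$. If $\kappa=0$, let $\psi$ be the warped product with the same $\lambda$, $\beta$ and distribution of $a$ as $\varphi$, and with $c$ chosen so that $\psi[b^4]=\varphi[b^4]$. This choice is possible by Lemma 4(c). We will show that $\varphi=\psi$.

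### 5.1. Comparison with the free Meixner state

**Lemma 12.** *Compare a stable trace with $\omega$ as in Section 4.1. Then $D_t=D$. For each real $e$, the rows of $D$ restricted to the columns $v$ with $E_v=e$ are mutually orthogonal.*

*Proof.* By (4), $\Lambda$ does not depend on $t$, so $D_t=D$. The left side of (10) is a polynomial in $t$ and the right side tends to zero. Hence
$$\sum_v\frac{\overline{D(w',v)}\,D(w,v)}{(t+C)^{N-1}+E_v}=0\qquad(w\ne w').$$
Terms with different values of $E_v$ have different poles. ∎

**Lemma 13.** *Let $\kappa=0$ and $B=\lambda^2+c-C$. Suppose that the warped product $\psi$ first differs from $\omega$ in order $M$, and put $n=\lfloor M/2\rfloor$. Then $m$ vanishes on words of lengths $3,\dots,n$. Define $m_1,m_2$ by the limits in Lemma 8.*

(a) *If $B\ne0$, then $n=2$ and $t\,m(bab)\to-\lambda B\,bb$.*

(b) *If $B=0$, the difference in order $M$ is supported on $a^M$. If $M$ is odd, then $m_1\ne0$. If $M$ is even, then $m_2\ne0$ and $m(ba^{n-1}b)=0$.*

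(c) *$\omega$ is itself a warped product with $B=0$.*

*Proof.* Apply Section 4.1 to the pair $(\psi,\omega)$ with $N=n$. The first assertion follows from (4). By (9) and Lemma 4(b), $D(w,v)\ne0$ only if $w$ and $v$ begin with the same letter, and $Db^{n+1}=0$.

If $M$ is odd, $D(w,v)=\delta[v^*w]$. Every non-constant word has a rotation $v^*w$ in which $v$ and $w$ begin with different letters. So $\delta$ is supported on $a^M$, and $m_1\ne0$.

If $M$ is even, Lemma 5(a) gives
$$D(bau,bu)=\lambda(E_{au}-E_{bu}),\qquad |u|=n-1.$$
If $B\ne0$, then $M=4$ and $E_b=B$ by Lemma 4(c), and $u=b$ gives (a). If $B=0$, then $E_b=0$, so $E_a\ne0$. The choices $u=a^{n-1}$ and $u=a^{n-2}b$ complete the proof of (b).

Finally, take the warped product with $B=0$ in which $a$ has the same distribution as under $\omega$. By (b), it cannot differ from $\omega$. ∎

### 5.2. Moments of orders four and five

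**Proposition 14.** *$\varphi$ and $\psi$ agree up to order five.*

*Proof.* Compare $\varphi$ with $\omega$ for $N=2$, and write $A=E_a$, $B=E_b$. Each cyclic word of length five in two letters equals its reverse, so $D$ is real. By Lemma 5(a), it has the following form.

| | $aa$ | $ab$ | $ba$ | $bb$ |
|---|---|---|---|---|
| $aaa$ | $\xi_0$ | $\xi_1$ | $\xi_1$ | $\xi_2$ |
| $aab$ | $\xi_1$ | $\xi_2+\lambda A$ | $\xi_3$ | $\zeta_2$ |
| $baa$ | $\xi_1$ | $\xi_3$ | $\xi_2+\lambda A$ | $\zeta_2$ |
| $aba$ | $\xi_1-\kappa A$ | $\xi_3$ | $\xi_3$ | $\zeta_3$ |
| $bab$ | $\xi_3$ | $\zeta_3$ | $\zeta_3$ | $\zeta_1-\lambda B$ |
| $abb$ | $\xi_2$ | $\zeta_2+\kappa B$ | $\zeta_3$ | $\zeta_1$ |
| $bba$ | $\xi_2$ | $\zeta_3$ | $\zeta_2+\kappa B$ | $\zeta_1$ |
| $bbb$ | $\zeta_2$ | $\zeta_1$ | $\zeta_1$ | $\zeta_0$ |

By Lemma 12 the rows are orthogonal. We claim that $\xi_i=\zeta_i=0$ for $i\ge1$.

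If the rows $aab$ and $baa$ are non-zero, their span contains $ab-ba$. The same holds for $abb$ and $bba$. So one of these two pairs vanishes. The claim is symmetric in the letters, so assume it is the second pair. Then $\xi_2=\zeta_1=\zeta_3=0$.

Suppose $\xi_3\ne0$. Then $D(aab)+D(baa)$, $D(aba)$ and $D(bab)$ form a basis of the orthogonal complement of $ab-ba$. So the rows $aaa$ and $bbb$ vanish, and $\xi_1=\zeta_2=0$. The orthogonality of $aab$ to $baa$ and to $aba$ now gives $\xi_3\lambda A=0$ and $\xi_3(\lambda A+\xi_3)=0$, a contradiction. So $\xi_3=0$. The orthogonality of $aab$ and $baa$ then gives $\xi_1^2+\zeta_2^2=0$, which proves the claim.

Apply Lemma 5(b) with $x=y=b$, $u=bb$, $v=ab$, and then with the letters exchanged. This gives
$$\lambda(\zeta_0-\kappa B)=0,\qquad \kappa(\xi_0-\lambda A)=0.$$
Orthogonality also gives $\xi_0\kappa A=\zeta_0\lambda B=0$.

If $\kappa\ne0$, it follows that $A=B=0$ and $D=0$, as required. If $\kappa=0$, then $\zeta_0=0$, so all entries other than $\xi_0$ are determined by $A$ and $B$. The same argument applies to the stable trace $\psi$, which has the same $A$ and $B$. So up to order five, $\varphi$ and $\psi$ can differ only on $a^5$, where they agree. ∎

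### 5.3. Two reductions

From now on, suppose that $\varphi$ and $\psi$ agree up to order $2N-1$, with $N\ge3$. We must show that $E=0$ and $\delta=0$. If $\kappa=0$, then $E_a=0$ and $\delta[a^{2N+1}]=0$ by construction, so (H) holds.

For any pair of stable traces in $a,b$ as in Section 4.1, Lemma 5(a) applied to the words $b^N$ and $ab^{N-1}$ gives
$$D(b^{N+1},b^{N-1}a)=D(ab^N,b^N)=D(bab^{N-1},b^N)+\lambda E_b. \tag{13}$$

**Lemma 15.** *If (H) holds and $\Sigma=\emptyset$, then $E=0$ and $\delta=0$.*

*Proof.* By (8), $D(w,v)=0$ whenever $v^*w$ is non-constant and has at least two $a$'s. Apply Lemma 5(b) with $y=b$ and $v=b^{N-1}a$.

- For $x=a$ and $u=b^N$, it gives $\lambda D(ab^N,b^N)=0$.
- For $x=b$ and $u=ab^{N-1}$, it gives $\lambda D(b^{N+1},b^{N-1}a)+\lambda D(bab^{N-1},b^N)=0$. This choice is allowed because $N\ge3$.

With (13), we get $E_b=0$ and $\delta[ab^{2N}]=0$.

Now $\delta$ is supported on constant words. The choice $x=y=b$, $u=b^N$, $v=ab^{N-1}$ gives $\lambda\delta[b^{2N+1}]=0$. If $\kappa\ne0$, exchanging the letters gives $\delta[a^{2N+1}]=0$ as well. ∎

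**Lemma 16.** *Assume (H). Each of the following implies $\Sigma=\emptyset$.*

(a) *Every word of $\Sigma$ contains $bb$ at most once, and contains $abaa$ or $aaba$.*

(b) *$E=0$ and $\delta$ is sparse.*

*Proof.* (a) Choose $r\in\Sigma$ with the greatest number of $b$'s. After a reversal, it contains $abaa$. It has at least as many occurrences of $aa$ as of $bb$, so it has at least $N+1\ge4$ letters $a$. Replace $abaa$ by $abbba$ to get an admissible word $U$. Number the four gaps of $abbba$ as $-2,-1,0,1$.

By the choice of $r$, we have $G(0)=\lambda\delta[r]$ and $G(1)=0$. The opposite gaps $-N-1$ and $-N$ lie outside $abbba$. Merging the letters at either of them leaves $bbb$ intact, so $G$ vanishes there. The cuts through the gaps $0$ and $1$ are both asymmetric, which contradicts Lemma 6(a).

(b) Suppose that $r\in\Sigma$ contains $bb$. Insert an $a$ between these two letters to get $U$. By sparsity, changing one letter of $r$ gives a word outside the support. So $G=\lambda\delta[r]$ at the two gaps next to the new letter.

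After merging the letters at any other gap, the new $a$ has unchanged pieces of $r$ on its two sides, of total length $2N-1$. One of them has length at least $N$. In $r$, that piece has $b$ in the place of the new $a$. So by sparsity $G=0$ at all other gaps.

The two cuts next to the new letter are asymmetric, and so is at least one of the remaining $N-1\ge2$ consecutive cuts. This contradicts Lemma 6(a). Thus no word of $\Sigma$ contains $bb$. A non-constant cyclic word of odd length without $bb$ contains $abaa$, so (a) applies. ∎

### 5.4. End of the proof of Theorem 11

By Lemma 15, it suffices to establish (H) and $\Sigma=\emptyset$. There are three cases.

**Case 1: $\psi$ agrees with $\omega$ up to order $2N-1$.** This includes $\kappa\ne0$. Let $E^\omega,\delta^\omega,D^\omega$ be the data of the pair $(\varphi,\omega)$. We have $E_b=E^\omega_b$, using Lemma 4(c) when $\kappa=0$.

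*We first show that $E^\omega_b=0$.* Suppose not. By (13), $D^\omega(w,b^N)\ne0$ for $w=ab^N$ or for $w=bab^{N-1}$. The same then holds for $w^*\ne w$. Apply Lemma 12 with $e=E^\omega_b$. The columns with this value must be both $a^N$ and $b^N$. Moreover, $w$ and $w^*$ are the only rows which are non-zero on these columns, and $D^\omega(w,a^N)\ne0$.

Note that by (8), $D^\omega(w',v)=\delta^\omega[v^*w']$ whenever $v^*w'$ contains each letter at least three times.

If $w=ab^N$, then $D^\omega(w,b^N)$ is real by Lemma 5(a), and $D^\omega(w,a^N)=\delta^\omega[a^{N+1}b^N]$ is also real. So the restricted rows $w$ and $w^*$ are equal, and cannot be orthogonal.

If $w=bab^{N-1}$, two applications of Lemma 5(a) give
$$D^\omega(w,b^N)=\overline{D^\omega(b^{N+1},bab^{N-2})}=D^\omega(bbab^{N-2},b^N).$$
So $bbab^{N-2}=w^*$, that is, $N=3$. Then $\delta^\omega[aaababb]\ne0$. This cyclic word and its reverse have eleven distinct subwords of length four. They give eleven non-zero orthogonal rows in a space of dimension eight, which is impossible.

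Thus $E^\omega_b=0$. If $\kappa\ne0$, then $E^\omega_a=0$ by symmetry. In all cases $E=0$. By Lemma 16(b), it remains to show that $\delta$ is sparse.

*Suppose $E^\omega_a=0$.* Then $\delta^\omega$ is sparse by Lemmas 12 and 7. If $\kappa\neq0$, then $\delta=\delta^\omega$. If $\kappa=0$, the support of $\delta$ is contained in that of $\delta^\omega$ by Lemma 13(b). So $\delta$ is sparse.

*Suppose $E^\omega_a\ne0$, so that $\kappa=0$.* By Lemmas 4(b) and 13(b), $D^\omega(w,v)$ equals $\delta[v^*w]$ except possibly at the three entries
$$(a^{N+1},a^N),\qquad (ba^N,ba^{N-1}),\qquad (a^Nb,a^{N-1}b).$$
Let $\Omega_k$ refer to $\delta$. If $a^N\notin\Omega_N$, the non-zero rows of $D$ are rows of $D^\omega$, and Lemma 7 applies.

So let $a^N\in\Omega_N$. By Lemma 12, the column $a^N$ of $D^\omega$ has at most one non-zero entry. A non-constant word of the support containing $a^{N+1}$ would give two, so $a^{N+1}\notin\Omega_{N+1}$. In particular, $\delta[v^*w]=0$ at the three exceptional entries, and no cancellation occurs there.

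Now delete the column $a^N$. The rows of $D^\omega$ indexed by $\Omega_{N+1}$ remain orthogonal. They lie in the span of $\Omega_N\setminus\{a^N\}$, and at most one of them is zero. Hence $|\Omega_{N+1}|\le|\Omega_N|$, and $\delta$ is sparse.

In the remaining cases $\kappa=0$, and in the notation of Lemma 13, $M\le2N-1$ and $n\le N-1$. We assume $\Sigma\ne\emptyset$ and derive a contradiction.

**Case 2: $B=0$.** Let $p$ be the greatest length of a run of $a$'s in $\Sigma$. By Lemmas 8 and 13(b),
$$2p+3\le M,\qquad p+3\le N+1.$$
By Lemma 13(c), any quantity for $\psi$ which involves only moments of $\mu$ of order less than $M$ is the same as for $\omega$. By Lemma 4(d), this applies to:

- $P(w)$, if $w$ has a single $a$;
- $W_v$, if all runs of $a$'s in $v$ have length at most $p$;
- $m(s)$, for $s$ as in Lemma 4(b) with $k\le p+1$, except possibly for $s=ba^{p+1}b$.

Suppose $E_b\ne0$. By (13), there is a word $w\ne w^*$ with a single $a$ such that $D(w,b^N)\ne0$. Consider (10) with $w'=w^*$. Its left side is a polynomial in $t$, and by (8) the entries $D_t(w,v)$ and $D_t(w^*,v)$ are constant. A column $v\ne b^N$ contributes only if $v^*w\in\Sigma$, and then $\tilde W_v=t(t+C)^{N-1}$. The column $b^N$ has a non-zero numerator, and $\tilde W_{b^N}=t((t+C)^{N-1}+E_b)$. Its poles cannot cancel. So $E=0$.

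A term $\delta[U_s]$ in (11) can now be non-zero only for $s=ba^{p+1}b$. Lengthen a run $a^p$ of a word $r\in\Sigma$ by one, and cut the resulting word so that $ba^{p+1}b$ lies in the half $w$. This cut is asymmetric. By the maximality of $p$, the row $w$ vanishes, and so does the middle expression in (11). The left side is $\delta[r]$ times the coefficient of $m(ba^{p+1}b)$. So this coefficient is zero too.

Therefore the left side of (11) always vanishes. Lemmas 7 and 16(b) give $\Sigma=\emptyset$.

**Case 3: $B\ne0$.** Here $n=2$. Since $\Sigma\ne\emptyset$, Lemma 8 gives $m_2=0$. It also shows that either $m_1=0$ or no word of $\Sigma$ contains $aa$. Call a letter $a$ *isolated* if both its neighbors are $b$.

Let $r\in\Sigma$ contain $bb$, and insert an $a$ between these letters to get an admissible word $U$. If position $i$ of $U$ is an isolated $a$, let $\gamma(i)$ be the value of $\delta$ on $U$ with this letter deleted. Otherwise put $\gamma(i)=0$. Let
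$$\theta(i)=\gamma(i)+\gamma(i+N+1),\qquad \Gamma=\sum_i\gamma(i).$$

Multiply (11) by $t$ and pass to the limit. Only the subwords $bab$ contribute, with a non-zero coefficient by Lemma 13(a). So $\theta(i)+\theta(i+1)=\Gamma$ if the cut between $i$ and $i+1$ is asymmetric. If it is symmetric, then $\theta(i)=\theta(i+1)=0$.

Summing over the cuts gives $2\Gamma=k\Gamma$, where $k$ is the number of asymmetric cuts. As in the proof of Lemma 16(b), $k\ge3$. Hence $\Gamma=0$, and $\theta(i+1)=-\theta(i)$ for all $i$. In particular $U\ne(ab)^{N+1}$, since for that word $\Gamma=(N+1)\delta[r]$.

If $\theta\ne0$, every pair of opposite positions contains an isolated $a$. An isolated $a$ at $i$ then forces one at $i+N+2$, hence one at $i+2$, so $U=(ab)^{N+1}$. Therefore $\theta=0$. We have shown:

> In any word of $\Sigma$, the letter opposite to a gap $bb$ is an isolated $a$. Moving this letter into the gap gives a word of $\Sigma$.

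Let $r'$ be the word obtained from $r$ by this move. Thus $r$ and $r'$ arise from $U$ by deleting two opposite isolated $a$'s. Suppose $r$ has a second gap $bb$. This gap is also present in $U$ and $r'$. The letters opposite to it in $r$ and in $r'$ are the two letters next to the opposite gap of $U$. So both are $a$. They are not isolated in $U$, hence they are adjacent in $r$. This contradicts the statement above.

So every word of $\Sigma$ contains $bb$ at most once. If it contains $bb$, it also contains $aa$, since $U\ne(ab)^{N+1}$. It has letters $b$ outside the pair $bb$ as well, namely the neighbors of the opposite $a$. So a run of two or more $a$'s has an end next to a single $b$, and the word contains $abaa$ or $aaba$. The same holds for words without $bb$. By Lemma 16(a), $\Sigma=\emptyset$.

In all cases $\varphi$ and $\psi$ agree up to order $2N+1$. By Proposition 14 and induction, $\varphi=\psi$. ∎

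**Remark 1.** In Theorem 11 it is not enough that $\varphi$ itself has a MOPS. Take a standardized measure whose off-diagonal Jacobi parameters all equal $1$, and whose diagonal parameters satisfy $0\ne\beta_1\ne\beta_2$. For its free product with the semicircular distribution, the $P(u)$ are orthonormal at $t=1$. So every rotation of this state has a MOPS. The rotation by $\pi/4$ has $\kappa\lambda\ne0$, and it is not free Meixner since $m$ does not vanish on $H_3$. By Theorem 11, only finitely many of its free convolution powers with $t\geq1$ have a MOPS, while all of its Boolean powers do.

## Appendix A. The size of the recursion coefficients

We prove Lemma 1 using a multivariate form of Młotkowski's expansion of free cumulants in differences of Jacobi parameters [Mło09]. For free Meixner states, an expansion of this kind is in [Ans07].

Multiply the variables by $\varepsilon=t^{-1/2}$. The free cumulants of order $k$ become $\varepsilon^{k-2}R$, the Gram matrices of the $P(u)$ tend to the identity, and $m$ is multiplied by $\varepsilon$. By (1), multiplication by $x$ acts on words as
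$$X_xu=xu+S_xu+L_xu.$$
The moment of $x_1\cdots x_n$ is the coefficient of the empty word in $X_{x_1}\cdots X_{x_n}\emptyset$.

Decompose $L_x$ as a sum over prefixes, as we did for $S_x$. Then $X_x$ is a sum of elementary operators. Each of them removes the first $i$ letters of a word and creates $i'$ letters in their place, where $(i,i')$ is $(0,1)$, $(k,k)$ or $(k,k-1)$ with $k\ge1$. Call $i+i'$ its *valence*.

Expand a moment into products of elementary operators. In each product, join two factors by one edge for every letter which is created by one of them and removed by the other. Letters are removed in the reverse order of their creation. So the connected components form a non-crossing partition, and the value of the product factors over the components. Conversely, any choice of connected products on the classes of a non-crossing partition arises exactly once. By the moment–cumulant formula, a free cumulant is therefore the sum of the connected products.

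We claim that an elementary operator of valence $j$ is $O(\varepsilon^{j-1})$. This is clear for $j=1$. For $j\ge2$, consider the cumulants of order $j+1$, which are $O(\varepsilon^{j-1})$. No operator of valence greater than $j$ can occur in them.

An operator of valence $j$ occurs only in products which first create its whole input, then apply it, and then lower the length at every remaining step. All these products are connected. Their sum is the operator multiplied by a Gram matrix, which tends to the identity.

Every other connected product has $j+1$ factors and at least $j$ edges. So the sum of (valence $-\,1$) over its factors is at least $2j-(j+1)=j-1$. By induction, the product is $O(\varepsilon^{j-1})$. This proves the claim.

On words of length $k+1$, the map $\varepsilon m$ has valence $2k$. Hence $m=O(\varepsilon^{2k-2})=O(t^{1-k})$ there, which is Lemma 1. ∎
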